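\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\heading}[1]{\bigskip\noindent{\bf #1}\par\smallskip\noindent}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Testing for the Number of Thresholds in Nonparametric Regression:\\[1mm]
A Short Proof of the Null Distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{center}{\large\bf ABSTRACT}\end{center}

This paper gives a short, self-contained proof of the limiting null distribution of the test of Chiou, Chen, and Chen (2017) for $s$ against $s+1$ thresholds. A rank-one identity turns all the component statistics into quadratic forms in one kernel process. A periodic four-colouring of the time axis then reduces $\beta$-mixing data to independent blocks. No limit theorem for U-statistics is used. The proof covers heteroskedastic errors, estimated nuisance parameters, and the whole original range of bandwidths, with the regularity conditions implicit in the original argument written out. It also shows that the original centring is valid for at most three covariates and can fail for four or more. We give a centring that is valid in every dimension.

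\section{Introduction}

Threshold regressions allow an economic relationship to change when an observed variable crosses certain levels, and the number of such levels is seldom known. For linear models, Bai and Perron~(1998) and Hansen~(1999) select it by testing $s$ against $s+1$ in sequence. Chiou, Chen, and Chen~(2017, henceforth CCC) bring this approach to kernel regression by adapting the test of A\"{\i}t-Sahalia, Bickel, and Stoker~(2001). Their main result is their Theorem~7, which rests on their Theorems~4 and~5. It states that, given the $s$ thresholds of the null model, the statistic $F_n(s+1|s)$ is asymptotically the maximum of $s+1$ independent standard normal variables.

The usual route to such a result passes through degenerate U-statistics. CCC expand their statistic to third order as a functional of three densities, import two lemmas from A\"{\i}t-Sahalia et al.~(2001), apply the theorem of Hall~(1984), and compute the covariances term by term. This is done for independent data. For mixing data they refer to A\"{\i}t-Sahalia et al.~(2001), Fan and Li~(1999), and Dette and Spreckelsen~(2004). Related limit theorems under dependence are due to Takahata and Yoshihara~(1987), Gao and Hong~(2008), and Kim, Luo, and Kim~(2011). Any theorem of this kind leaves the reduction to a U-statistic, and the estimation of the nuisance parameters, still to be carried out. We know of no other proof of the result of CCC.

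Our proof treats mixing data directly and has two main ingredients. First, splitting a regime in two adds one degree of freedom at each value of the covariates. The resulting identity, (\ref{rank}) below, gives all the means and covariances at once. Second, after linearization each term of the statistic involves at most three observations. If blocks of time are coloured periodically with four colours, each term misses a colour, and deleting that colour leaves almost independent runs. Mixing enters only here and in one bound for pairs of observations. Apart from standard facts of analysis, we need only Lyapunov's theorem, Bernstein's inequality, and the decomposition of Hoeffding~(1948), all for independent variables.

Several of the devices are borrowed. The comparison with independent blocks is classical; see Berbee~(1979) and Yu~(1994). The closest precedent for the colouring is Giraudo~(2023), who splits a second-order U-statistic by residue classes and couples the pieces separately. Our bound for pairs is in the spirit of Viennet~(1997). Normality is obtained by Lindeberg's replacement method. Gaussian comparison for squared norms is developed by Xu, Zhang, and Wu~(2014), and a Hilbert space replacement argument close to ours appears in Mostafaiy and Dawood~(2026, Lemma~16).

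Our statement differs from the printed one in three respects. We list smoothness and moment bounds that CCC use tacitly (Section~2.1). We correct four misprinted subscripts in their covariance formula (Section~3.1). Finally, with four or more covariates we change the centring, because their theorem is false there as printed (Section~3.4).

Section~2 sets out the model and assumptions. Section~3 constructs the test and states the results, and Section~4 concludes. The proofs are in the Appendix.

\section{Model and Assumptions}

We observe $Z_i=(Y_i,X_i,Q_i)$, $i=1,\dots,n$, where $X_i\in\R^p$ and $Q_i$ is the threshold variable. The thresholds $-\infty=\gamma_0<\gamma_1<\dots<\gamma_{s+1}=\infty$ are given, and they define the regimes $R_j=[\gamma_{j-1},\gamma_j)$. With $I_D$ denoting the indicator of a set $D$, the null hypothesis is
\begin{equation}\label{null}
Y_i=\sum_{j=1}^{s+1}m_{R_j}(X_i)I_{R_j}(Q_i)+e_i,\qquad \E(e_i|X_i,Q_i)=0 .
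\end{equation}
Put $\sigma^2(x,q)=\E(e^2|X=x,Q=q)$, and let $f(x)$ and $f(x,q)$ be the densities of $X$ and $(X,Q)$. Each regime contains $M$ fixed candidate thresholds, which cut it into $M+1$ \emph{cells}. The weight $a(x)$ is the indicator of a compact set $\cX\subset\R^p$.

Let $K$ be a kernel on $\R^p$, let $h$ be the bandwidth, and write $b=h^p$. For a union $D$ of cells and $t=0,1,2$, define
\[
g_{D,t}(x)=f(x)\E[I_D(Q)Y^t|X=x],\qquad
\hat g_{D,t}(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)I_D(Q_i)Y_i^t .
\]
The density, mean, and variance on $D$ are
\[
f_D=g_{D,0},\qquad m_D=g_{D,1}/f_D,\qquad \sigma_D^2=g_{D,2}/f_D-m_D^2 .
\]
Substituting $\hat g$ for $g$ gives the kernel estimators $\hat f_D$, $\hat m_D$, $\hat\sigma_D^2$, and $\hat f=\hat f_{\R}$.

\subsection{Assumptions}

Write $w_i=1+|Y_i|$.

\medskip\noindent{\bf Assumption 1.}
\begin{enumerate}
\item[1-1.] $(Z_i)$ is strictly stationary and $\beta$-mixing, with $\beta(k)=O(k^{-3})$.
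\item[1-2.] For each cell $D$, $f_D$ is bounded away from zero on $\cX$.
\item[1-3.] $\E Y^4<\infty$, and $f(x)\E(w_0^4|X_0=x)$ is bounded.
\item[1-4.] For $k\ge1$, $(Z_0,Z_k)$ has a density, and $f_{X_0,X_k}(x,x')\E(w_0^2w_k^2|X_0=x,X_k=x')$ is bounded uniformly in $x$, $x'$, and $k$.
\item[1-5.] The $g_{D,t}$ have $r$ continuous derivatives in a neighbourhood of $\cX$.
\end{enumerate}

\noindent{\bf Assumption 2.} $K$ is bounded and even, $\int K=1$, $\int(1+|z|^r)|K(z)|dz<\infty$, and the moments of $K$ of orders $1,\dots,r-1$ vanish.

\medskip\noindent{\bf Assumption 3.} $h\asymp n^{-1/\delta_0}$, where $2p<\delta_0<2r+p/2$.

\medskip
Assumptions 1-1, 1-2, and 2 ask less than their counterparts in CCC; in particular, $K$ need not be differentiable. Assumption~3 is their bandwidth range. Assumptions 1-3 and 1-4 are uniform versions of their conditions on fourth moments and pair densities. Neither this uniformity nor Assumption 1-5 is in their printed list. However, the proofs of their Theorems~1 and~2 take kernel biases to be $O(h^r)$ and lagged kernel covariances to be bounded uniformly in the lag. Our conditions say this for the three responses that the test smooths, namely $1$, $Y$, and $Y^2$. For independent data with a density, Assumption 1-4 follows from Assumption 1-3.

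Taylor's formula and Assumption~3 give
\begin{equation}\label{bias}
\sup_{\cX}|\E\hat g_{D,t}-g_{D,t}|=O(h^r),\qquad h^r=o(b^{1/2}),\qquad nbh^{2r}=o(b^{1/2}).
\end{equation}

\section{Testing for the Number of Thresholds}

\subsection{Testing for an Extra Threshold at the Candidate Values}

A candidate $\tau$ splits its regime $R$ into a lower part $A$ and an upper part $\bar A$. Let $\cD_\tau=\{A,\bar A,R\}$, with signs $\epsilon_A=\epsilon_{\bar A}=1$ and $\epsilon_R=-1$. CCC compare the split and pooled fits through
\begin{equation}\label{Gamma}
\tilde\Gamma(\tau)=\frac1n\sum_{i=1}^na(X_i)\Big\{\sum_{D\in\cD_\tau}\epsilon_DI_D(Q_i)\hat m_D(X_i)\Big\}^2 .
\end{equation}
For $x\in\cX$, introduce the contrast
\[
\psi_\tau(x,q)=\Big(\frac{f_A(x)f_{\bar A}(x)}{f_R(x)}\Big)^{1/2}
\Big(\frac{I_A(q)}{f_A(x)}-\frac{I_{\bar A}(q)}{f_{\bar A}(x)}\Big).
\]
Since $f_R=f_A+f_{\bar A}$, checking $q$ and $q'$ on the same side and on opposite sides of $\tau$ gives
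\begin{equation}\label{rank}
\sum_{D\in\cD_\tau}\epsilon_D\frac{I_D(q)I_D(q')}{f_D(x)}=\psi_\tau(x,q)\psi_\tau(x,q'),
\qquad \int\psi_\tau^2(x,q)f(x,q)\,dq=1 .
\end{equation}
Let $C_2=\int K^2$, $C_3=\int(K*K)^2$, and
\[
v_{\tau\tau'}(x)=\int\psi_\tau(x,q)\psi_{\tau'}(x,q)\sigma^2(x,q)f(x,q)\,dq .
\]
This function vanishes when $\tau$ and $\tau'$ lie in different regimes. The bias and covariance parameters, with their expansions under (\ref{null}) by (\ref{rank}), are
\begin{align}
\xi(\tau)&=C_2\int_{\cX}v_{\tau\tau}\,dx=C_2\int_{\cX}(\sigma_A^2+\sigma_{\bar A}^2-\sigma_R^2)\,dx,\label{xi}\\
\varphi(\tau,\tau')&=\int_{\cX}v_{\tau\tau'}^2\,dx
=\sum_{D\in\cD_\tau}\sum_{D'\in\cD_{\tau'}}\epsilon_D\epsilon_{D'}
\int_{\cX}\frac{f_{D\cap D'}^2\,\sigma_{D\cap D'}^4}{f_Df_{D'}}\,dx,\label{phi}
\end{align}
where empty intersections contribute zero. We also need the finite-bandwidth version of $\xi$,
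\[
\xi_n(\tau)=\frac1b\int_{\cX}\E\Big[K^2\Big(\frac{X-x}h\Big)\psi_\tau^2(x,Q)\{Y-m_R(x)\}^2\Big]dx .
\]

\begin{thm}\label{joint}
Under (\ref{null}) and Assumptions 1--3, the variables
\[
nh^{p/2}\tilde\Gamma(\tau)-h^{-p/2}\xi_n(\tau),
\]
indexed by all candidates in all regimes, converge jointly in distribution to a centred normal vector with covariances $2C_3\varphi(\tau,\tau')$. If $p\le3$, $\xi_n$ may be replaced by $\xi$.
\end{thm}

These are the constants of CCC. Because $f_R\sigma_R^2=f_A\sigma_A^2+f_{\bar A}\sigma_{\bar A}^2$, the bias and variance in their Theorem~4 equal $\xi(\tau)$ and $2C_3\varphi(\tau,\tau)$. The covariance in their Theorem~5 is a sum of nine groups $c_1,\dots,c_9$, in which four subscripts are misprinted. The first density ratio in each of $c_5$, $c_6$, and $c_8$ should have denominator $f_{\gamma_j}$ rather than $f$, and the middle term of $c_8$ should contain $\sigma^2_{\tau_{j,l},\gamma_j}$ rather than $\sigma^2_{\tau_{j,k},\gamma_j}$. Then $c_2=c_4=-2c_1$, $c_5=4c_1$, $c_6=-2c_3$, and $c_8=-2c_7$. The total is $c_1-c_3-c_7+c_9$, which is (\ref{phi}).

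\subsection{Estimating the Nuisance Parameters}

Following CCC, we estimate an integral $\int_{\cX}\Psi\,dx$ by
\begin{equation}\label{plug}
\frac1n\sum_{i=1}^na(X_i)\hat\Psi(X_i)/\hat f(X_i),
\end{equation}
where $\hat\Psi$ has $\hat g_{D,t}$ in place of $g_{D,t}$. This defines $\hat\xi$ and $\hat\varphi$. One may start from (\ref{xi}) and (\ref{phi}) or from the equivalent formulas of CCC; the proof covers both. Let $\hat g^\circ_{D,t}$ be $\hat g_{D,t}$ computed with the kernel $K^2$, and define $\hat\xi^\circ(\tau)$ by (\ref{plug}) with
\begin{equation}\label{circ}
\hat\Psi=\sum_{D\in\cD_\tau}\epsilon_D\,
\frac{\hat g^\circ_{D,2}-2\hat m_R\hat g^\circ_{D,1}+\hat m_R^2\hat g^\circ_{D,0}}{\hat f_D}.
\end{equation}

\begin{thm}\label{nuis}
Under (\ref{null}) and Assumptions 1--3, the errors $\hat\xi-\xi$, $\hat\xi^\circ-\xi_n$, and $\hat\varphi-\varphi$ are all $o_p(h^{p/2})$.
\end{thm}

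\subsection{Testing $s$ against $s+1$ Thresholds}

Put
\[
\hat\delta(\tau)=\frac{nh^{p/2}\tilde\Gamma(\tau)-h^{-p/2}\hat\xi(\tau)}{\{2C_3\hat\varphi(\tau,\tau)\}^{1/2}},
\]
and let $\hat\delta_j$ be the vector of these statistics for the $M$ candidates in $R_j$. As the construction requires, the matrix $(\varphi(\tau,\tau'))$ for these candidates is assumed nonsingular. Let $\Sigma_j$ be the corresponding correlation matrix, and let $\hat\Sigma_j$ be its estimate from $\hat\varphi$. With $\mathbf 1$ a vector of ones, the statistic of CCC is
\[
F_n(s+1|s)=\max_{1\le j\le s+1}M^{-1/2}\,\mathbf 1^\top\hat\Sigma_j^{-1/2}\hat\delta_j .
\]

\begin{thm}\label{main}
Suppose that (\ref{null}) and Assumptions 1--3 hold. If $p\le3$, then
\[
\lim_{n\to\infty}P\{F_n(s+1|s)\le z\}=\Phi^{s+1}(z),\qquad z\in\R,
\]
where $\Phi$ is the standard normal distribution function. With $\hat\xi^\circ$ in place of $\hat\xi$, the same limit holds for every $p$.
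\end{thm}

\subsection{Four or More Covariates}

The centring involves $K^2$, whose second moments are positive however high the order of $K$ is. Hence $\xi_n-\xi$ is typically of order $h^2$, which is negligible against $h^{p/2}$ only if $p\le3$. The following example satisfies both our assumptions and those of CCC.

\begin{thm}\label{counter}
Let the data be i.i.d., with $X$ uniform on $[-2,2]^p$, $Q$ uniform on $[0,1]$, and $e$ standard normal, all independent. Let $Y$ be the first coordinate of $X$ plus $e$. Take $s=0$, the single candidate $\tau=1/2$, $\cX=[0,1]^p$, and a smooth, compactly supported product kernel, and let Assumptions 2 and 3 hold. Put $c_0=\int z_1^2K^2(z)dz>0$. With the centring $\hat\xi$, $F_n(1|0)\dto N(c_0/\sqrt{2C_3},1)$ if $p=4$, and $F_n(1|0)\to\infty$ in probability if $p\ge5$.
\end{thm}

\section{Conclusion}

The null distribution of the test for an extra threshold follows from one algebraic identity and three elementary lemmas about a kernel process. The same lemmas handle dependence and the nuisance parameters, and they identify the centring needed in higher dimensions. As in Theorem~7 of CCC, the thresholds of the null model are taken as given. We have not addressed their results on local power or on estimating the threshold values.

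\bigskip\bigskip
\noindent{\Large\bf Appendix}

\heading{Notation and Blocking.}
The letter $C$ denotes constants that do not depend on $n$. Let $U_i$ be the vector of the variables $I_D(Q_i)$ and $I_D(Q_i)Y_i$, where $D$ runs over the cells. For $J\subset\{1,\dots,n\}$, put
\[
\zeta_i(x)=b^{-1/2}K\Big(\frac{X_i-x}h\Big)U_i,\qquad
S_J=n^{-1/2}\sum_{i\in J}(\zeta_i-\E\zeta_i),\qquad S=S_{\{1,\dots,n\}} .
\]
We view these as vector-valued elements of $L^2(\cX)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Kernels on $\cX^2$ are identified with integral operators, with operator norm $\|\cdot\|_\op$ and Hilbert--Schmidt norm $\|\cdot\|_\HS$.

Each nonzero entry of $\Omega(x)=f(x)\E(UU^\top|X=x)$ is some $g_{D,t}$. The kernel $c(x,x')=\E\zeta_1(x)\zeta_1(x')^\top$ satisfies
\begin{equation}\label{c}
c(x,x+hz)=\int K(z')K(z'-z)\Omega(x+hz')dz',\qquad |c(x,x+hz)|\le C(|K|*|K|)(z).
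\end{equation}
Hence $c$ is bounded, $\|c\|_\HS^2\le Cb$, and $\|c\|_\op\le Cb$ by Young's convolution inequality.

Let $\ell=\lceil n^{1/4}\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks coloured $1,2,3,4,1,2,3,4,\dots$. Blocks of colour 4 have length $\ell$, and the others have length $\ell\lceil\log n\rceil$; the last block may be incomplete. The period is $L\asymp n^{1/4}\log n$. Since $\delta_0>2p$,
\[
\eta=\frac1{nb^2}+\frac{L^2}{nb}+\frac{L^3}n
\]
tends to zero at least as fast as some negative power of $n$.

Deleting any one colour leaves $N=O(n/L)$ \emph{runs} $B_1,\dots,B_N$ of length at most $L$, separated by gaps of length at least $\ell$. By the definition of $\beta$, applied once at each gap, the joint law of the runs is within $N\beta(\ell)=O(1/\log n)$ in total variation of the product of their laws. Therefore, \emph{in proving convergence in probability or in distribution for a statistic that uses at most three colours, we may assume that the runs are independent.}

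\heading{Proof of Theorem \ref{joint}.}
We first prove three lemmas.

\begin{lemma}\label{mom}
Uniformly in $J$ and in $x,x'\in\cX$, the following hold.

\noindent a) The covariance kernel of $S_J$ is $\Lambda_J=(|J|/n)(c+\Delta_J)$, where
\[
|\Delta_J(x,x')|\le C,\qquad \|\Delta_J\|_\HS\le Cb,\qquad \int_{\cX}|\Delta_J(x,x)|dx=o(b^{1/2}).
\]

\noindent b) If $|J|\le L$, then $N\E\|S_J\|^4\le Cb\eta$ and $N\E|S_J(x)|^4\le C\eta$.
\end{lemma}

\begin{proof}
Write $k_x(z)=b^{-1/2}|K((z-x)/h)|$ and $\kappa(z,z')=\int_{\cX}k_x(z)k_x(z')dx$. Then $\|k_x\|_2\le C$, $\kappa\le C$, and $\iint\kappa\le Cb$, so that $\iint\kappa^2\le Cb$.

a) For $i\ne0$, let $d_i$ be the absolute difference between the density of $(Z_0,Z_i)$ and the product of its two marginal densities. Set
\[
\rho_i(z,z')=\int(1+|y|)(1+|y'|)\,d_i(y,z,q,y',z',q')\,dy\,dq\,dy'dq' .
\]
The Cauchy--Schwarz inequality and Assumptions 1-3 and 1-4 give $\rho_i^2\le C\int d_i\,dy\,dq\,dy'dq'$. Thus $\|\rho_i\|_2\le C\beta(|i|)^{1/2}$, and $\rho=\sum_{i\ne0}\rho_i$ belongs to $L^2(\R^{2p})$. Summing the covariances over the lags, and using $|\E\zeta_1(x)|\le Cb^{1/2}$ at lag zero, we obtain
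\[
|\Delta_J(x,x')|\le Cb+C\iint k_x(z)k_{x'}(z')\rho(z,z')\,dz\,dz' .
\]
The first bound follows from the Cauchy--Schwarz inequality and the second from Young's inequality. The third follows from
\[
\iint\kappa\rho\le b^{-1/4}\|\kappa\|_1+\|\kappa\|_2\,\|\rho\,1\{\rho>b^{-1/4}\}\|_2=o(b^{1/2}).
\]

b) Centring costs at most a factor of 16 in a fourth moment. Since $|\ip{\zeta_i}{\zeta_k}|\le Cw_iw_k\kappa(X_i,X_k)$, this inner product has $L^2(P)$ norm at most $C$ if $i=k$ and at most $Cb^{1/2}$ otherwise. For $|\zeta_i(x)||\zeta_k(x)|$ the corresponding bounds are $Cb^{-1/2}$ and $C$. Expanding the squares and applying Minkowski's inequality gives
\[
\E\|S_J\|^4\le Cn^{-2}(L+L^2b^{1/2})^2,\qquad \E|S_J(x)|^4\le Cn^{-2}(Lb^{-1/2}+L^2)^2 .
\]
Now multiply by $N=O(n/L)$.
\end{proof}

Part a) remains true when the runs are made independent, since their covariances add. Independent centred real variables satisfy
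\begin{equation}\label{four}
\E\Big(\sum_u\chi_u\Big)^4\le\sum_u\E\chi_u^4+3\Big(\sum_u\E\chi_u^2\Big)^2 .
\end{equation}
Hence, for independent runs and any $J$ contained in their union,
\begin{equation}\label{S4}
\sup_{x\in\cX}\E|S_J(x)|^4\le C .
\end{equation}

\begin{lemma}\label{clt}
Let $W(x)$ be a bounded measurable symmetric matrix function vanishing off $\cX$, and let $\mu_n=\E\ip{\zeta_1}{W\zeta_1}$. Then
\[
b^{-1/2}\{\ip S{WS}-\mu_n\}\dto N\Big(0,\;2C_3\int_{\cX}\tr[(W\Omega)^2]dx\Big).
\]
\end{lemma}

\begin{proof}
\emph{Removing the short colour.} Let $J$ and $J'$ be equal or disjoint unions of colours, using at most three colours in all. Take the runs independent, and put $V_u=S_{J\cap B_u}$ and $V_u'=S_{J'\cap B_u}$. Then
\[
\ip{S_J}{WS_{J'}}=\sum_u\ip{V_u}{WV_u'}+\sum_{u\ne v}\ip{V_u}{WV_v'} .
\]
The first sum has mean $|J\cap J'|\mu_n/n+o(b^{1/2})$ by Lemma~\ref{mom}a) and polarization. Its variance is $O(b\eta)$ by Lemma~\ref{mom}b). In the second sum, terms with different sets $\{u,v\}$ are orthogonal, so its second moment is at most
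\[
2\tr(W\Lambda_JW\Lambda_{J'})\le C\|\Lambda_J\|_\HS\|\Lambda_{J'}\|_\HS\le Cb|J'|/n .
\]
This is $o(b)$ when $J'$ is colour 4. Apply these facts to colour 4 paired with each single colour, and then with $J=J'$ the union of colours 1, 2, and 3. Keeping this last choice of $J$, we find
\[
\ip S{WS}-\mu_n=T(V)+o_p(b^{1/2}),\qquad T(V)=\sum_{u\ne v}\ip{V_u}{WV_v},
\]
and in studying $T(V)$ we may take the $V_u$ independent.

\emph{Replacement.} Let $G_u$ be centred Gaussian elements with the covariances of the $V_u$, independent of each other and of the $V_u$. Then $\E\|G_u\|^4\le3(\E\|G_u\|^2)^2\le3\E\|V_u\|^4$. Replace the $V_u$ by the $G_u$ one at a time, and let $H_u$ be the sum of the other $N-1$ elements at step $u$. The part of $T$ that changes at this step is $2\chi_u$, where $\chi_u$ is $\ip{V_u}{WH_u}$ before the step and $\ip{G_u}{WH_u}$ after it. Given the other elements, the two versions have the same mean and variance.

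By (\ref{four}) and Lemma~\ref{mom}, $\E\ip g{H_u}^4\le Cb\|g\|^4$ for every fixed $g$. So, for either version,
\[
\sum_u\E\chi_u^2\le\tr[(W\Lambda_J)^2]\le Cb,\qquad
\sum_u\E\chi_u^4\le Cb\sum_u\E\|V_u\|^4\le Cb^2\eta .
\]
The Cauchy--Schwarz inequality gives $\sum_u\E|\chi_u|^3\le Cb^{3/2}\eta^{1/2}$. By Taylor's formula, the characteristic functions of $b^{-1/2}T(V)$ and $b^{-1/2}T(G)$ therefore differ by $O(\eta^{1/2})$ at each point.

\emph{The Gaussian form.} Let $\bar G=\sum_uG_u$. Since $T(G)$ is centred and $\sum_u\ip{G_u}{WG_u}$ has variance $O(b\eta)$,
\[
T(G)=\ip{\bar G}{W\bar G}-\E\ip{\bar G}{W\bar G}+o_p(b^{1/2}).
\]
The centred form is distributed as $\sum_k\lambda_k(\mathcal N_k^2-1)$, where the $\mathcal N_k$ are independent standard normal variables and the $\lambda_k$ are the eigenvalues of $\Lambda_J^{1/2}W\Lambda_J^{1/2}$. Here $\max_k|\lambda_k|\le C\|\Lambda_J\|_\op\le Cb=o(b^{1/2})$. Also, by Lemma~\ref{mom}a) and $|J|/n\to1$,
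\[
b^{-1}\sum_k\lambda_k^2=\iint\tr\big[W(x)c(x,x+hz)W(x+hz)c(x,x+hz)^\top\big]dx\,dz+o(1).
\]
For fixed $z$, $W(\cdot+hz)\to W$ in $L^1$ and $c(x,x+hz)\to(K*K)(z)\Omega(x)$ on $\cX$. By (\ref{c}) and dominated convergence, the right side tends to $C_3\int_{\cX}\tr[(W\Omega)^2]dx$. Lyapunov's theorem finishes the proof; if this limit is zero, Chebyshev's inequality suffices.
\end{proof}

The last lemma concerns evaluation at the sample points. Let $F$ be the law of $(X,Q)$ and $\hat F$ its empirical law. Let $\|\cdot\|_{n,k}$ be the $L^k$ norm for the measure $a(x)d\hat F$, and read $4/0$ as $\infty$.

\begin{lemma}\label{emp}
a) Let $\omega_n(x,q)$ be nonrandom, uniformly bounded, and zero for $x\notin\cX$. If $\Pi(x)$ is a product of zero, one, or two coordinates of $S(x)$, then $\int\omega_n\Pi\,d(\hat F-F)=o_p(b^{1/2})$.

\noindent b) For $t=0,1,2$, $\|\hat g_{D,t}-\E\hat g_{D,t}\|_{n,4/t}=o_p(b^{1/2})$, where the expectation is taken at fixed $x$. The same holds for $\hat g^\circ_{D,t}$.
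\end{lemma}

\begin{proof}
Split the sum over the evaluation points, and each kernel sum, by colour. Each of the finitely many pieces uses at most three colours, so we treat one piece with independent runs. Let $J_0$ be the colour of its evaluation points.

a) The piece is $\sum_u\int\omega_n\alpha\alpha'\,d\nu_u$, where each of $\alpha,\alpha'$ is $1$ or a coordinate of some $S_J$, and
\[
\nu_u=n^{-1}\sum_{i\in J_0\cap B_u}(\delta_{(X_i,Q_i)}-F),
\]
with $\delta_{(X_i,Q_i)}$ a point mass. Write $\alpha=\alpha_u+\alpha_{-u}$, where $\alpha_u$ is the contribution of run $u$ (zero if $\alpha=1$), and do the same for $\alpha'$. Evaluate these functions either at a fixed $x\in\cX$, or at $X_i$ with $i\in B_u$ on the event $X_i\in\cX$. In both cases $\alpha_{-u}$ has bounded fourth moment, by (\ref{S4}) and independence. In both cases, Minkowski's inequality and Assumptions 1-3 and 1-4 bound the $L^2(P)$ norm of $\alpha_u$ by
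\[
Cn^{-1/2}(b^{-1/2}+L)\le C(b\eta)^{1/2},
\]
where $b^{-1/2}$ accounts for the term $\zeta_i(X_i)$. Hence the piece equals $\sum_u\Theta_u$ up to an error of order $(b\eta)^{1/2}$ in $L^1(P)$, where
\[
\Theta_u=\int\omega_n\alpha_{-u}\alpha'_{-u}\,d\nu_u,\qquad \E\Theta_u^2\le C(L/n)^2 .
\]
Hoeffding's decomposition writes the space of square-integrable functions of the runs as an orthogonal sum of subspaces indexed by sets $I$ of runs. The subspace for $I$ consists of the functions of those runs that integrate to zero in each one of them. Now $\Theta_u$ integrates to zero in run $u$, and it is a sum of functions of at most three runs. So its components $\Theta_{u,I}$ vanish unless $u\in I$ and $|I|\le3$. Consequently,
\[
\E\Big(\sum_u\Theta_u\Big)^2=\sum_I\E\Big(\sum_{u\in I}\Theta_{u,I}\Big)^2\le3\sum_u\E\Theta_u^2\le CL/n\le Cb\eta .
\]

b) Evaluate the piece at $X_i\in\cX$, where $i\in B_u$. The contribution of run $u$ is at most $C(nb)^{-1}\sum_{k\in B_u}w_k^t$ in absolute value, and this has $L^{4/t}(P)$ norm at most $CL/(nb)\le Cb^{1/2}\eta$. The other runs are independent of $X_i$, so it suffices to bound their sum at a fixed $x$, uniformly in $x\in\cX$.

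For $t=1$, its $L^4(P)$ norm is at most $C(nb)^{-1/2}\le C(b\eta)^{1/2}$, by (\ref{S4}). For $t=0$ and $t=2$, Assumptions 1-3 and 1-4 bound its variance by $CN(Lb+L^2b^2)/(nb)^2\le Cb\eta$. This settles $t=2$. For $t=0$, each run also contributes at most $Cb^{1/2}\eta$ in absolute value. Bernstein's inequality states that a sum of independent centred variables bounded by $M_0$, with variance at most $V_0$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2V_0+2M_0z/3)\}$. At $z=b^{1/2}\eta^{1/4}$ this is at most $2\exp(-\eta^{-1/2}/C)=o(1/n)$, and we take a union bound over $i$.

This argument and Lemma~\ref{mom} use only that the kernel is bounded, even, and integrable. They therefore apply to $K^2$ as well.
\end{proof}

We can now prove Theorem~\ref{joint}. Fix $\tau$, and for $D\in\cD_\tau$ put $\hat r_D=\hat g_{D,1}-m_R\hat g_{D,0}$. Since $\sum_D\epsilon_DI_D=0$, the expression in braces in (\ref{Gamma}) equals $\sum_D\epsilon_DI_D\hat r_D/\hat f_D$.

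Under the null, $g_{D,1}=m_Rg_{D,0}$, so $\E\hat r_D=O(h^r)$ on $\cX$. By (\ref{bias}), $(nb)^{1/2}\hat r_D$ is thus a linear form in $S$ with bounded coefficients, plus a nonrandom term that is uniformly $o(b^{1/4})$. Lemmas~\ref{emp}a) and~\ref{mom}a) give $nb\|\hat r_D\|_{n,2}^2=O_p(1)$. Lemma~\ref{emp}b) and (\ref{bias}) give $\|\hat f_D-f_D\|_{n,\infty}=o_p(b^{1/2})$. Hence replacing each denominator $\hat f_D$ by $f_D$ changes $nb\tilde\Gamma(\tau)$ by $o_p(b^{1/2})$.

Define the bounded vector function $\theta_\tau$ on $\cX$ by $\theta_\tau(x)^\top U_i=\psi_\tau(x,Q_i)\{Y_i-m_R(x)\}$. By (\ref{rank}),
\[
(nb)^{1/2}\sum_D\epsilon_DI_D(q)\frac{\hat r_D(x)}{f_D(x)}
=\psi_\tau(x,q)\{\theta_\tau(x)^\top S(x)+\pi_n(x)\},
\]
where $\pi_n=n^{1/2}\theta_\tau^\top\E\zeta_1$. This is a bounded combination of the $(nb)^{1/2}\E\hat r_D$, so it is uniformly $o(b^{1/4})$. Lemma~\ref{emp}a) lets us replace $\hat F$ by $F$, after which $\psi_\tau^2$ integrates out by (\ref{rank}). Thus
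\[
nb\tilde\Gamma(\tau)=\int_{\cX}(\theta_\tau^\top S+\pi_n)^2dx+o_p(b^{1/2})
=\int_{\cX}(\theta_\tau^\top S)^2dx+o_p(b^{1/2}).
\]
For the last step, $\int_{\cX}\pi_n^2=o(b^{1/2})$, and the cross term $\ip{\pi_n\theta_\tau}S$ is centred with variance $o(b)$, because the covariance of $S$ has operator norm $O(b)$.

Given real numbers $t_\tau$, apply Lemma~\ref{clt} with $W=\sum_\tau t_\tau\theta_\tau\theta_\tau^\top$ on $\cX$. Then $\mu_n=\sum_\tau t_\tau\xi_n(\tau)$. Since $\theta_\tau^\top\Omega\theta_{\tau'}=v_{\tau\tau'}$, we also have $\tr[(W\Omega)^2]=\sum_{\tau,\tau'}t_\tau t_{\tau'}v_{\tau\tau'}^2$. The Cram\'er--Wold device gives the joint limit.

Finally, $K^2$ is even, so Taylor's formula gives
\[
\xi_n(\tau)-\xi(\tau)=\int_{\cX}\int K^2(z)\,\theta_\tau(x)^\top\{\Omega(x+hz)-\Omega(x)\}\theta_\tau(x)\,dz\,dx=O(h^{\min(r,2)}).
\]
By (\ref{bias}), this is $o(h^{p/2})$ when $p\le3$. \hfill$\blacksquare$

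\heading{Proof of Theorem \ref{nuis}.}
In every case, $\hat\Psi/\hat f$ is a finite linear combination of ratios. Each numerator is a product of factors $\hat g_{D,t}$ or $\hat g^\circ_{D,t}$ whose indices $t$ sum to at most 4, and each denominator is a product of factors $\hat f_D$. Replace the factors one at a time by the bounded functions $g_{D,t}$, $\E\hat g^\circ_{D,t}$, and $f_D$, respectively. By Lemma~\ref{emp}b), (\ref{bias}), Assumption 1-2, and H\"older's inequality with exponents $4/t$, the total error in $\|\cdot\|_{n,1}$ is $o_p(b^{1/2})$.

What remains of (\ref{plug}) is the sample mean of a nonrandom, uniformly bounded function $a\Psi/f$. By Lemma~\ref{emp}a), it equals $\int_{\cX}\Psi\,dx+o_p(b^{1/2})$. For $\hat\xi$ and $\hat\varphi$ this integral is $\xi$ and $\varphi$, respectively. For (\ref{circ}) it is $\xi_n$, by (\ref{rank}) with $q=q'$. \hfill$\blacksquare$

\heading{Proof of Theorem \ref{main}.}
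In either case, Theorems~\ref{joint} and~\ref{nuis} show that $(\hat\delta_1,\dots,\hat\delta_{s+1})$ has a centred normal limit. Its covariance matrix is block diagonal with blocks $\Sigma_j$, since $v_{\tau\tau'}=0$ across regimes. Also $\hat\Sigma_j\to\Sigma_j$ in probability. Hence the variables $M^{-1/2}\mathbf 1^\top\hat\Sigma_j^{-1/2}\hat\delta_j$ converge jointly to $s+1$ independent standard normal variables, whose maximum has distribution function $\Phi^{s+1}$. \hfill$\blacksquare$

\heading{Proof of Theorem \ref{counter}.}
Here $v_{\tau\tau}=1$, so $\xi=C_2$ and $\varphi(\tau,\tau)=1$. The density of $X$ is constant near $\cX$, so for small $h$,
\[
\xi_n=\int K^2(z)(1+h^2z_1^2)\,dz=\xi+c_0h^2 .
\]
By Theorems~\ref{joint} and~\ref{nuis}, $F_n(1|0)=\hat\delta(\tau)$ is an asymptotically standard normal variable plus $\{c_0/\sqrt{2C_3}+o_p(1)\}h^{2-p/2}$. \hfill$\blacksquare$

\bigskip\bigskip
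\noindent{\large\bf References}
\begin{list}{}{\setlength{\leftmargin}{8mm}\setlength{\itemindent}{-8mm}\setlength{\itemsep}{1mm}}

\item A\"{\i}t-Sahalia, Y., Bickel, P.J., Stoker, T.M., 2001. Goodness-of-fit tests for kernel regression with an application to option implied volatilities, Journal of Econometrics 105, 363--412.

\item Bai, J., Perron, P., 1998. Estimating and testing linear models with multiple structural changes, Econometrica 66, 47--78.

\item Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory, Amsterdam: Mathematisch Centrum.

\item Chiou, Y.-Y., Chen, M.-Y., Chen, J.-E., 2017. Nonparametric regression with multiple thresholds: Estimation and inference, arXiv:1705.09418.

\item Dette, H., Spreckelsen, I., 2004. Some comments on specification tests in nonparametric absolutely regular processes, Journal of Time Series Analysis 25, 159--172.

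\item Fan, Y., Li, Q., 1999. Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing, Journal of Nonparametric Statistics 10, 245--271.

\item Gao, J., Hong, Y., 2008. Central limit theorems for generalized U-statistics with applications in nonparametric specification, Journal of Nonparametric Statistics 20, 61--76.

\item Giraudo, D., 2023. Functional central limit theorem and Marcinkiewicz strong law of large numbers for Hilbert-valued U-statistics of absolutely regular data, arXiv:2311.05202.

\item Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators, Journal of Multivariate Analysis 14, 1--16.

\item Hansen, B.E., 1999. Threshold effects in non-dynamic panels: Estimation, testing, and inference, Journal of Econometrics 93, 345--368.

\item Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution, Annals of Mathematical Statistics 19, 293--325.

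\item Kim, T.Y., Luo, Z.-M., Kim, C., 2011. The central limit theorem for degenerate variable U-statistics under dependence, Journal of Nonparametric Statistics 23, 683--699.

\item Mostafaiy, B., Dawood, M.A., 2026. Robust global testing for mean functions in sparse and dense functional and longitudinal data, arXiv:2610.38307.

\item Takahata, H., Yoshihara, K., 1987. Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences, Yokohama Mathematical Journal 35, 95--111.

\item Viennet, G., 1997. Inequalities for absolutely regular sequences: Application to density estimation, Probability Theory and Related Fields 107, 467--492.

\item Xu, M., Zhang, D., Wu, W.B., 2014. $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.

\item Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences, Annals of Probability 22, 94--116.

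\end{list}

\end{document}
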